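# A time–space trade-off for the biobjective shortest path problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Labeling algorithms for multiobjective shortest paths keep all N non-dominated labels in memory, and N can be exponential. We study how much of this memory is needed when the output is written to a write-only stream. The network has n nodes, non-negative integer costs and encoding length L. With d objectives, we solve the one-to-all problem in space polynomial in L and time $(NL)^{O(d\log n)}$. With two objectives, we solve it for every S in space $S\,L^{O(1)}$ and time $N L^{O(1)}\lceil N/S\rceil^{O(\log n)}$. In particular, output-polynomial time is possible in space $N^{1-\Omega(1/\log n)}L^{O(1)}$. We then show that the biobjective problem simulates any circuit-defined state-space search with a given horizon, using at each node about two labels per reachable state. Hence output-polynomial time in polynomial space would refute a conjecture of Pilipczuk and Wrochna. Output-polynomial time in space $N^{1-\delta}L^{O(1)}$, for a fixed $\delta>0$, would improve the bound of Barnes, Buss, Ruzzo and Schieber on circuit-defined graphs of out-degree two.

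*Keywords:* Multiobjective shortest paths; Labeling algorithms; Output-sensitive complexity; Time–space trade-offs

## 1. Introduction

In a directed network with n nodes, m arcs and d costs per arc, the *multiobjective shortest path* (MSP) problem asks for the non-dominated cost vectors of the paths leaving an origin, together with one path for each vector. The case d = 2 is the *biobjective shortest path* (BSP) problem. The one-to-one version has a single destination, and in the one-to-all version every node is a destination. We write N for the total number of non-dominated points over all nodes, $N_{\max}$ for the largest number at one node, and L for the length of the input. Since N can be exponential in n (Hansen, 1980), running times are measured in both N and L. An algorithm is *output-polynomial* if its time is polynomial in the sizes of its input and output.

The label-setting methods of Hansen (1980) and Martins (1984) are output-polynomial for the one-to-all problem. No such method exists for the one-to-one problem unless P = NP (Bökler, Ehrgott, Morris, & Mutzel, 2017). Sedeño-Noda and Colebrook (2019) showed that one *temporary* label per node is enough. Their biobjective Dijkstra algorithm performs $O(N\log n+mN_{\max})$ operations and stores $O(N+m+n)$ numbers, a space bound that they describe as minimal. Maristany de las Casas, Sedeño-Noda, and Borndörfer (2021) extended the algorithm to more objectives, and Maristany de las Casas, Kraus, Sedeño-Noda, and Borndörfer (2021) added goal direction.

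That space bound is minimal if the answer must stay in memory. However, the answer can be written out as it is produced, and often only a small part of it is wanted. All these methods retain their *permanent* labels for another reason: they extend them and test dominance against them.

Depth-first methods (Harikumar & Kumar, 1996; Duque, Lozano, & Medaglia, 2015) store few intermediate labels, but we know of no bound on their time in terms of N. Lokshtanov and Nederlof (2010) gave polynomial-space algorithms for knapsack-type problems, with times that depend on the numerical size of the data.

For plain reachability in a graph with W nodes, the question is classical. The recursion of Savitch (1970) finds a path of at most T arcs in time $W^{O(\log T)}$ while storing $O(\log T)$ nodes. Barnes, Buss, Ruzzo, and Schieber (1998) decide reachability in polynomial time and space $W/2^{\Theta(\sqrt{\log W})}$. To our knowledge, no polynomial-time algorithm with space $W^{1-\delta}$ is known. Edmonds, Poon, and Achlioptas (1999) excluded one in a restricted model of computation.

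These techniques do not directly give bounds in terms of N, because the set of labels is not known in advance. Guessing the cost vector at the middle of a path makes the time depend on the numerical size of the costs. Combining the non-dominated sets of the two halves also fails, since the second half does not start at the origin. For example, adding zero-cost arcs from the origin to all nodes gives N = n, while the sets between other pairs of nodes can remain exponential.

This work shows that the bounds known for reachability can nevertheless be attained with N as the number of states. It also shows that better bounds would carry over to general state-space search. For non-negative integer costs, we prove the following.

1. The one-to-all MSP problem can be solved in space $L^{O(1)}$ and time $(NL)^{O(d\log n)}$ (Theorem 1).
2. For every S, the one-to-all BSP problem can be solved in space $S\,L^{O(1)}$ and time $NL^{O(1)}\lceil N/S\rceil^{O(\log n)}$ (Theorem 2). This interpolates between the biobjective Dijkstra algorithm and polynomial space.
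3. A circuit-defined search with horizon T and W reachable states reduces to a BSP problem with $N_{\max}\le 2W+2$, whose size is polynomial in T and the circuit size (Theorem 3). This gives conditional limits at both ends of the trade-off (Corollary 2).

We are not aware of earlier bounds of the kinds in items 1 and 2. Several ingredients are borrowed. Halving paths is due to Savitch (1970), processing midpoints in batches to Barnes et al. (1998), and cost scaling is as in Gabow (1985). Refuting a path by a simple separating set resembles interpolation in model checking (McMillan, 2003). The reduction combines the two extra paths of Bökler et al. (2017) with a digit encoding of circuits in the manner of Karloff and Ruzzo (1989). The main new point is that the non-dominated sets *of the origin*, which the recursions never store, bound the work in subproblems between arbitrary pairs of nodes.

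The paper is organized as follows. Section 2 fixes the notation and reduces enumeration to membership tests. Section 3 gives the polynomial-space algorithm and Section 4 the trade-off. Section 5 contains the reduction and its consequences, and Section 6 concludes.

## 2. The multiobjective shortest path problem

Let G = (V, A) be a directed network with n ≥ 2 nodes and origin s. Each arc e has a cost $c(e)=(c^1(e),\dots,c^d(e))$. A *walk* may repeat nodes and may be empty, and its cost c(p) is the sum of the costs of its arcs. Vectors are compared componentwise. Intervals are sets of integers, and logarithms have base 2.

**Assumption 1.** The costs are non-negative integers written in binary, and every node can be reached from s.

Integer costs without a negative cycle in any objective reduce to this case by node potentials (Sedeño-Noda & Colebrook, 2019, Section 2).

**Assumption 2.** Algorithms are deterministic and run on a random access machine with read-only input and write-only output. *Space* means the number of bits of working memory.

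**Definition 1.** For $v\in V$, let
$$U_v=\{y\in\mathbb Z^d : c(p)\le y \text{ for some } s\text{–}v \text{ walk } p\}.$$
The minimal elements of $U_v$ are the *non-dominated points* of v. Their number is $N_v$, and $N=\sum_v N_v\ge n$.

Every non-dominated point is the cost of a simple path. The one-to-all problem is to print each non-dominated point of each node once, with such a path.

Let H be the least power of two with H ≥ n. Let R be the least positive integer such that $2^R$ exceeds H times the largest cost entry. Then R = O(L), and all costs of walks with at most H arcs lie in $[0,2^R)^d$.

**Lemma 1.** *Suppose that membership in the sets $U_v$ can be tested. In polynomial additional space, and with polynomial work per test,*

*(a) the non-dominated points of v can be listed with $(2N_vR)^{O(d)}$ tests;*

*(b) a path for a given non-dominated point can be found in fewer than n steps of at most m tests each.*

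**Proof.** (a) Put $K=N_v$. We list, by induction on j, the minimal points of any upward closed set $U\subseteq\mathbb Z^j$ generated by at most K points of $[0,2^R)^j$. For j = 0 one test suffices.

For j > 0, consider the sections $U[t]=\{x:(x,t)\in U\}$. They increase with t, each is generated by at most K points, and $U[t]\ne U[t-1]$ for at most K values of t. The minimal points of U are the pairs (x, t) with x minimal in U[t] and $x\notin U[t-1]$.

An interval [α, β] contains a value where the section changes exactly when some minimal point of U[β] is outside U[α − 1]. This can be checked with one recursive listing and at most K further tests. We bisect $[0,2^R)$ depth first, splitting only the intervals that contain a change. This examines O(KR) intervals, and the bound follows.

(b) Let y be non-dominated at v, and let $V_0$ be the set of nodes with a zero-cost walk to v. If y = 0, then $s\in V_0$ and we are done. Otherwise some arc e = (u, w) satisfies $c(e)\ne0$, $w\in V_0$ and $y-c(e)\in U_u$, namely the last non-zero arc of a path of cost y. For any such arc, y − c(e) is non-dominated at u, and we continue from there.

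The successive points strictly decrease and are non-dominated at their nodes, so these nodes are distinct. Deleting cycles from the resulting walk gives the path. □

## 3. Solving the MSP problem without storing labels

### 3.1. Refuting a query

A *query* is a tuple (u, x, v, y, h), where $u,v\in V$, $x,y\in[0,2^R)^d$ and h ≤ H is a power of two.

**Definition 2.** The query is *blocked* if no u–v walk p with at most h arcs satisfies $x+c(p)\le y$. It is *separated* if $x\in U_u$ and $y\notin U_v$.

Every separated query is blocked. For the queries (s, 0, v, y, H), both properties are equivalent to $y\notin U_v$. It is therefore enough to have a function that accepts all separated queries and only blocked ones. Its answer on the other blocked queries does not matter, and this freedom is what limits the work.

For each possible middle node w, the function *Refute* tries to cover $[0,2^R)^d$ by boxes. For every box, it must refute either that the box can be reached from (u, x) or that (v, y) can be reached from the box. The sides of the boxes are chosen greedily by bisection. A parameter K limits their number.

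```
Function Refute(u, x, v, y, h)
(1) If h = 1, inspect the arcs and the empty walk, and
        return True exactly when the query is blocked;
(2) For w in V do
(3)     If Cover(w) = False then return False;
(4) Return True;

Function Cover(w, I_1, ..., I_j)      // u, x, v, y, h are those of the caller
(1) If j = d then
(2)     Let α, β be the vectors of left and right ends of I_1, ..., I_d;
(3)     Return Refute(u, x, w, β, h/2) or Refute(w, α, v, y, h/2);
(4) a = 0;
(5) Repeat K + 1 times
(6)     lo = a - 1; hi = 2^R;
(7)     While hi - lo > 1 do
(8)         t = floor((lo + hi)/2);
(9)         If Cover(w, I_1, ..., I_j, [a, t]) then lo = t else hi = t;
(10)    a = hi;
(11)    If a = 2^R then return True;
(12) Return False;
```

The test in line (9) need not be monotone in t, and the proof below does not assume that it is.

### 3.2. Correctness and theoretical complexity

**Lemma 2.** *(a) For every K, if Refute returns True, then the query is blocked. (b) If $K\ge N_{\max}$ and the query is separated, then Refute returns True.*

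**Proof.** Both parts are proved by induction on h, and both are clear for h = 1.

(a) Suppose that *Refute* returns True. By lines (4)–(11), for every w the cube $[0,2^R)^d$ is a union of boxes [α, β] on which line (3) returned True.

Assume that a u–v walk p with at most h arcs has $x+c(p)\le y$. Split it at a node w into walks p′ and p″ with at most h/2 arcs each. The point x + c(p′) lies in the cube, and so in one of the boxes for w. Then $x+c(p')\le\beta$ and $\alpha+c(p'')\le y$. Neither query in line (3) is blocked, contrary to the induction hypothesis.

(b) Fix w. For each coordinate i, cut $[0,2^R)$ immediately before every value that is the ith coordinate of a non-dominated point of w. This gives at most K + 1 *pieces*. Call $(I_1,\dots,I_j)$ *pure* if each $I_i$ lies within one piece of coordinate i. We show, by downward induction on j, that *Cover* returns True on pure tuples. The case j = 0 then proves (b).

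For j = d, a pure box is either disjoint from $U_w$ or contained in it. In the first case (u, x, w, β, h/2) is separated. In the second case (w, α, v, y, h/2) is separated. Hence line (3) returns True.

For j < d, consider one pass through lines (6)–(10), and let b be the last element of the piece containing a. The test in line (9) succeeds for every t in [a, b]. At the end of the bisection, either $hi=2^R$ or the test has failed at t = hi. In both cases hi > b. Thus each pass moves a beyond its current piece, and $a=2^R$ after at most K + 1 passes. □

**Theorem 1.** *Under Assumptions 1 and 2, the one-to-all MSP problem with d objectives can be solved in space $L^{O(1)}$ and time $(NL)^{O(d\log n)}$. The algorithm does not need to know N.*

**Proof.** A bisection makes at most R + 1 tests. Hence one call of *Refute* makes at most
$$2n\big((K+1)(R+1)\big)^d$$
calls with parameter h/2. The depth of this recursion is $\log H=O(\log n)$, so the time is $(KL)^{O(d\log n)}$. The stack has $O(d\log n)$ frames, each of size polynomial in L and log K.

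We now build a membership test. Points with a negative coordinate are rejected at once. To test $y\in U_v$ for $y\in[0,2^R)^d$, try K = 1, 2, 4, … as follows.

- If *Refute*(s, 0, v, y, H) returns True, answer no.
- Otherwise, use the negation of *Refute* as a provisional membership test. Lower the coordinates of y in turn by bisection, and run the procedure of Lemma 1(b) on the resulting point for at most n steps.
- If this produces an s–v walk of cost at most y, answer yes. If not, double K.

A negative answer is correct by Lemma 2(a), and a positive answer is verified directly. When $K\ge N_{\max}$, the provisional test is exact by Lemma 2. The bisections then reach a non-dominated point and a path is found. Thus an answer is obtained with $K<2N_{\max}$.

Since $\log N_{\max}\le dR$, the space is polynomial in L. Lemma 1 completes the proof. □

The membership test by itself decides whether some path meets d given budgets, within the same bounds.

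## 4. Trading space for time in the BSP problem

In this section d = 2 and S ≥ n. We want to handle S subproblems at once, so that the recursion branches about N/S times instead of N times. In Section 3, a hard subproblem could be abandoned on its own. In a batch, it could spoil the work done for the others. We therefore construct a recursion in which *every* subproblem stays close to the non-dominated sets of the origin.

### 4.1. Markers, links and cells

For $v\in V$ and $y\in\mathbb Z$, define
$$f_v(y)=\min\big(\{2^R\}\cup\{c^1(p): p \text{ is an } s\text{–}v\text{ walk with } c^2(p)\le y\}\big).$$
This function is non-increasing and takes at most $N_v+1$ values. The non-dominated points of v are the points $(f_v(y),y)$ with $f_v(y)<f_v(y-1)$. For every u–v walk p,
$$f_v(y+c^2(p))\le f_u(y)+c^1(p). \tag{1}$$

We round the first objective and keep the second exact. For 0 ≤ r ≤ R, write $\lfloor a\rfloor_r=\lfloor a/2^r\rfloor$ and $c_r(p)=\sum_{e\in p}\lfloor c^1(e)\rfloor_r$.

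**Definition 3.** A *marker* is a triple (u, a, y) with $u\in V$ and $a,y\in[0,2^R)$. An *r-link* from (u, a, y) to (v, b, z) is a u–v walk p with
$$\lfloor a\rfloor_r+c_r(p)\le\lfloor b\rfloor_r\qquad\text{and}\qquad y+c^2(p)\le z.$$

The function *Connect*(X, Z, h, r) receives two lists X and Z of at most S markers each. It considers the r-links from X to Z with at most h arcs, and returns:

- for each marker of Z, the minimum of $y+c^2(p)$ over the links ending there, or +∞ if there is none;
- for each marker of X, the maximum of $z-c^2(p)$ over the links starting there, or −∞ if there is none.

To locate the middles of the links when h ≥ 2, we use one binary tree per node w. Its *cells* are the triples (w, j, k) with *level* $j\in[r,R]$ and $0\le k<2^{R-j}$. The root is (w, R, 0), and the parent of (w, j, k) is $(w,j+1,\lfloor k/2\rfloor)$. Each cell has a forward and a backward value:
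$$F=\min\{y+c^2(p): (u,a,y)\in X,\ p \text{ a } u\text{–}w \text{ walk},\ \lfloor a\rfloor_j+c_j(p)\le k\},$$
$$B=\max\{z-c^2(p): (v,b,z)\in Z,\ p \text{ a } w\text{–}v \text{ walk},\ k+c_j(p)\le\lfloor b\rfloor_j\}.$$
In both formulas p has at most h/2 arcs, and $\min\emptyset=+\infty$, $\max\emptyset=-\infty$. The cell is *live* if F ≤ B.

Let $F^*$ and $B^*$ be the values of the parent. For a root, put $F^*=0$ and $B^*=2^R-1$. The inequalities defining F and B remain true when every term is halved and rounded down. Therefore
$$F^*\le F\qquad\text{and}\qquad B\le B^*. \tag{2}$$
In particular, the parent of a live cell is live, and a live cell has $0\le F\le B<2^R$.

### 4.2. Scheme of the function Connect

We examine the roots and the children of live cells, in batches of at most S cells of one level. The next lemma does this in little space.

**Lemma 3.** *Consider at most S binary trees with roots at level R and no level below 0. Suppose that parents of live cells are live, and that each level has at most M live cells. Then the roots and the children of live cells can be examined in at most (R + 1)(2M/S + 1) batches, with fewer than 3S cells waiting at each level. The value of M need not be known.*

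**Proof.** Keep one queue per level, starting with the roots. If some queue has at least S cells, take S cells from the lowest such level. Otherwise take all cells of the highest non-empty queue. Append the children of the live cells in the batch to the next queue.

A queue receives at most 2S cells at a time, and only when it holds fewer than S. A batch of fewer than S cells is taken only when all higher queues are empty, so this happens at most once per level. The roots form one batch, and at most 2M cells are examined at every other level. □

Each waiting cell carries the values $F^*$ and $B^*$. For a set D of cells of level j, let D[F] be the list of markers $(w,k2^j,F)$, one for each cell of D. The lists D[B], $D[F^*]$ and $D[B^*]$ are defined in the same way.

```
Function Connect(X, Z, h, r)
(1) If h = 1, compute the answers directly and return them;
(2) Set the answers to +∞ on Z and to -∞ on X;
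(3) For each batch D of cells given by Lemma 3, of level j, do
(4)     Call Connect(X, D[B*], h/2, j); let F' be its answers on D[B*];
(5)     Call Connect(D[F*], Z, h/2, j); let B' be its answers on D[F*];
(6)     Let E be the set of cells of D with F' ≤ B';
(7)     Declare exactly these cells live, with F = F' and B = B';
(8)     If j = r then
(9)         Call Connect(E[F], Z, h/2, r); keep the smaller answers on Z;
(10)        Call Connect(X, E[B], h/2, r); keep the larger answers on X;
(11) Return the answers;
```

For line (1), sort the markers by their second entry. For each arc and each empty walk, scan the two lists using prefix minima of y and suffix maxima of z. This takes time $S\,L^{O(1)}$ when $\log S\le L^{O(1)}$, which will be the case.

### 4.3. Correctness and theoretical complexity

**Lemma 4.** *Connect returns the specified values.*

**Proof.** We use induction on h. In line (4), F′ = F if $F\le B^*$, and F′ = +∞ otherwise. In line (5), B′ = B if $F^*\le B$, and B′ = −∞ otherwise.

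For a live cell, (2) gives $F^*\le F\le B\le B^*$, so both values are exact. For any other cell, $F'\ge F>B\ge B'$. Thus line (7) is correct.

Let p be an r-link from (u, a, y) to (v, b, z) with at most h arcs. Split it at w into p′ and p″, each with at most h/2 arcs, and put $k=\lfloor a\rfloor_r+c_r(p')$. Since $k\le\lfloor b\rfloor_r$, the triple (w, r, k) is a cell. Its values satisfy
$$F\le y+c^2(p')\le z-c^2(p'')\le B.$$
The cell is therefore live and is examined. Moreover, p″ is an r-link from $(w,k2^r,F)$ to (v, b, z), so line (9) gives that marker an answer of at most $y+c^2(p)$.

Conversely, take any link considered in line (9), and precede it by a walk attaining F. The result is an r-link from X with at most h arcs and the same value. This proves that the answers on Z are correct. The argument for line (10) and X is symmetric. □

Correctness holds for arbitrary lists. The running time depends on the following invariant.

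**Definition 4.** A call *Connect*(X, Z, h, r) is *λ-tight* if
$$f_u(y)\le a+\lambda2^r\ \text{ for all }(u,a,y)\in X,\qquad f_v(z)\ge b-\lambda2^r\ \text{ for all }(v,b,z)\in Z.$$

Up to an error in the first objective, the markers of X are attainable from s, and those of Z cannot be improved from s. Walks between such markers must stay near non-dominated points in the first objective.

**Lemma 5.** *A λ-tight call with h ≥ 2 has at most 2N(2h + 2λ + 1) live cells per level. All calls that it makes directly are (λ + 3h)-tight.*

**Proof.** Consider a live cell (w, j, k). Let (u, a, y) and p attain F. Rounding loses less than $2^j$ on a and on each arc, so
$$a+c^1(p)\le(k+h/2+1)2^j\le(k+h)2^j.$$
By (1) and tightness,
$$f_w(F)\le f_u(y)+c^1(p)\le(k+h)2^j+\lambda2^r. \tag{3}$$
Now let (v, b, z) and p attain B. Then $c^1(p)\le b-k2^j+h2^j$. By (1) and tightness,
$$f_w(B)\ge f_v(z)-c^1(p)\ge(k-h)2^j-\lambda2^r. \tag{4}$$

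Since F ≤ B, we have $f_w(B)\le f_w(F)$. Together with r ≤ j, inequalities (3) and (4) give
$$|k-f_w(F)/2^j|\le h+\lambda .$$
The function $f_w$ takes at most $N_w+1\le 2N_w$ values, and each permits at most 2h + 2λ + 1 integers k. Summing over w proves the first claim.

For the second claim, the lists X and Z keep their bounds when r is replaced by j ≥ r. The new markers in lines (9) and (10) are covered by (3) and (4).

It remains to consider the new markers in lines (4) and (5). For a cell (w, j, k) that is not a root, apply (3) and (4) to its live parent. Since $k-1\le2\lfloor k/2\rfloor\le k$, we obtain
$$f_w(F^*)\le(k+2h+\lambda)2^j,\qquad f_w(B^*)\ge(k-1-2h-\lambda)2^j.$$
These imply the required bounds. For a root we have j = R and k = 0, and the bounds follow from $0\le f_w\le2^R$. □

**Lemma 6.** *Suppose that N > SL. Any S values $f_v(y)$ with $y<2^R$ can be computed together in space $S\,L^{O(1)}$ and time $S\,L^{O(1)}(N/S)^{O(\log n)}$.*

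**Proof.** First consider an H-tight call with h = H. By Lemma 5, every call below it is λ-tight for
$$\lambda= H+3(H+H/2+\cdots)\le7H.$$
Each call therefore has O(nN) live cells per level. By Lemma 3, it makes $O(R(nN/S+1))$ direct calls, which is $(N/S)^{O(1)}$ because N/S > L. The depth is log H. Each active call stores O(SR) cells and markers, and its own work is $S\,L^{O(1)}$ per batch. The call thus meets the stated bounds.

For a requested pair (v, y), let $g_r$ be the minimum of $c_r(p)$ over the s–v walks with at most H arcs and $c^2(p)\le y$. One shortest path computation for $c^2$ tells whether such a walk exists. If it does not, then $f_v(y)=2^R$. Otherwise
$$g_R=0,\qquad 2g_{r+1}\le g_r\le2g_{r+1}+H,\qquad g_0=f_v(y).$$

We compute $g_r$ for r = R − 1, …, 0, for all pairs together. For each i = 0, …, H, call *Connect*(X, Z, H, r), where X contains only (s, 0, 0) and Z contains the marker
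$$\big(v,\ (2g_{r+1}+i)2^r,\ y\big)$$
for each pair. Triples with second entry at least $2^R$ are omitted, which is harmless because $2^rg_r<2^R$. Then $g_r=2g_{r+1}+i$ for the least i that gives the pair a finite answer.

These calls are H-tight. Indeed, $f_s(0)=0$, and $f_v(y)\ge2^{r+1}g_{r+1}$ because $f_v(y)$ is attained by a simple path. There are R(H + 1) such calls. □

**Theorem 2.** *Under Assumptions 1 and 2, for every given integer S ≥ 1, the one-to-all BSP problem can be solved in space $S\,L^{O(1)}$ and time*
$$N\,L^{O(1)}\,\lceil N/S\rceil^{O(\log n)}.$$
*The algorithm does not need to know N.*

**Proof.** Replace S by max{S, n}, which respects both bounds. Run the biobjective Dijkstra algorithm (Sedeño-Noda & Colebrook, 2019, Theorem 3), stopping it if more than SL labels become permanent. This takes time $NL^{O(1)}$ and space $SL^{O(1)}$. If it finishes, print its answer. Otherwise N > SL, and we discard its labels.

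For each node v, form the binary tree obtained by repeatedly bisecting $[0,2^R)$. Call an interval [α, β] live if $f_v(\alpha-1)>f_v(\beta)$. This means that it contains the second coordinate of a non-dominated point of v. There are at most N live intervals per level, and the live leaves correspond bijectively to the required points.

Traverse these trees by Lemma 3. Each batch needs two applications of Lemma 6. For a batch of live leaves, run the procedure of Lemma 1(b) for all its points simultaneously. A point (a, y) with $a<2^R$ lies in $U_u$ exactly when $f_u(y)\le a$, so this needs at most nm further applications.

There are O(RN/S) batches, and the bounds follow from Lemma 6. □

**Corollary 1.** *Under the same assumptions, for every ε > 0 there is γ > 0 such that the one-to-all BSP problem can be solved in time $N^{1+\varepsilon}L^{O(1)}$ and space $N^{1-\gamma/\log n}L^{O(1)}$.*

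**Proof.** Let κ log n bound the last exponent in Theorem 2, and put γ = min{1, ε/κ}. For N′ = 1, 2, 4, …, let q be the largest power of two not exceeding $(N')^{\gamma/\log n}$, and put $S=\lceil N'/q\rceil$.

If N′ ≥ N, then $\lceil N/S\rceil\le q$, and the algorithm ends within $(N')^{1+\varepsilon}L^{O(1)}$ steps. Run it with this time limit and with its output suppressed. The first run that ends has N′ < 2N. Repeat that run with output. □

The factor $N^{\gamma/\log n}$ saved in Corollary 1 exceeds every polynomial in L when $N=L^{\omega(\log n)}$.

## 5. Limits on further reductions of the space

### 5.1. Simulating a state-space search

A *search instance* consists of a Boolean circuit $\Gamma:\{0,1\}^\ell\times\{0,1\}\to\{0,1\}^\ell$ of size $|\Gamma|\ge\ell$, a start state, a goal state and a horizon T. The successors of a state x are Γ(x, 0) and Γ(x, 1). The question is whether the goal can be reached from the start within T steps. Let W be the number of states reachable from the start within T steps.

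**Theorem 3.** *From a search instance one can construct, in time polynomial in |Γ| + T, a two-terminal series-parallel network with two non-negative integer costs, a node t and a point $y^*$ such that:*

*(a) $N_{\max}\le2W+2$;*

*(b) $y^*$ is a non-dominated point of t if and only if the goal can be reached within T steps.*

**Proof.** Modify Γ so that the goal is its own only successor. This does not increase W. Write the circuit with two-input NAND gates, and unroll it into a sequence of Boolean variables $\xi_1,\dots,\xi_J$, in this order:

- ℓ constants, describing the start;
- for each of the T steps, one free variable followed by the gates of a copy of Γ;
- gates that compare the last state with the goal, with result $\xi_J$.

The goal can be reached exactly when some choice of the free variables gives $\xi_J=1$.

Call an assignment to $\xi_1,\dots,\xi_j$ *valid* if it respects the constants and the gates. Its *pattern* is its restriction to the variables read by gates with index greater than j. The pattern is determined by the state at the start of the current step and that step's free variable. During the final comparison it is determined by the last state. For each j, the valid assignments therefore have at most 2W patterns.

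*Options.* Put $\omega_j=5^{J-j}$. Let $\rho_j$ be the sum of $\omega_i$ over the gates i that read $\xi_j$, counted with multiplicity. An *option* at stage j is a pair (g, ξ), where g guesses the number of true inputs and ξ is the value assigned to $\xi_j$.

- A constant has one option, with g = 0 and its prescribed value.
- A free variable has the options (0, 0) and (0, 1).
- A gate has the options (0, 1), (1, 1) and (2, 0), except that (2, 0) is removed at stage J.

The *size* of an option is $(2-g)\omega_j+\xi\rho_j$.

Choose one option at each of the stages 1, …, j, and add their sizes. For i ≤ j, the coefficient of $\omega_i$ is $2-g_i$ plus the number of true inputs of variable i. For i > j, it is the number of true inputs of variable i among the first j variables. All coefficients lie in [0, 4], so they are the base-5 digits of the sum. Later options do not alter the first j digits. These digits all equal 2 exactly when all guesses are right, and in that case the assignment is valid.

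*The network.* Let $\Lambda_j$ be the largest size at stage j, and put
$$\tau=2\sum_{j=1}^J\omega_j,\qquad\tau'=\sum_{j=1}^J\Lambda_j-\tau,\qquad y^*=(\tau,\tau').$$
Every stage has an option with g = 0, so τ′ ≥ 0.

Take nodes $s=v_0,v_1,\dots,v_J=t$. For each option of size a at stage j, add an arc from $v_{j-1}$ to $v_j$ with cost $(a,\Lambda_j-a)$. For each j ≥ 1, also add two *extra* arcs from s to $v_j$, with costs (τ + 1, 0) and (0, τ′ + 1). The network is series-parallel, and its costs have O(J) bits.

*Counting points.* Every path cost at $v_j$ outside the rectangle $Q=[0,\tau]\times[0,\tau']$ is at least the cost of an extra arc. Hence at most two non-dominated points of $v_j$ lie outside Q.

A path to $v_j$ with cost in Q uses only option arcs. If its first cost is σ, then membership in Q says that
$$\sigma\le\tau\le\sigma+\sum_{i>j}\Lambda_i .$$
The right-hand side is the total size of a complete choice of options that extends the path. It has the same first j digits as σ. Therefore τ has these digits too, so they all equal 2 and the assignment is valid.

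The remaining digits of σ are determined by the pattern, and σ determines the second cost. Thus at most 2W path costs at $v_j$ lie in Q, which proves (a).

For j = J, the same argument shows that the only possible path cost in Q is $y^*$. It occurs exactly when there is a valid assignment with $\xi_J=1$. If it occurs, it is non-dominated, because any dominating cost would lie in Q. This proves (b).

Parallel arcs can be removed by subdivision. A subdividing node has as many non-dominated points as the tail of its arc, so (a) is preserved. □

### 5.2. Consequences

If P = NP, Lemma 1 gives an output-polynomial BSP algorithm in polynomial space. An unconditional lower bound excluding such an algorithm would therefore prove P ≠ NP, and the limits below are conditional.

Pilipczuk and Wrochna (2018) conjectured that the longest common subsequence problem for k strings of total length μ cannot be solved in time $\mu^{f(k)}$ and space $f(k)\mu^{O(1)}$, for any computable function f.

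**Corollary 2.** *Consider an algorithm for the one-to-all BSP problem under Assumptions 1 and 2, possibly restricted to series-parallel networks.*

*(a) If it uses time $(NL)^{O(1)}$ and space $L^{O(1)}$, then the conjecture of Pilipczuk and Wrochna is false.*

*(b) If it uses time $(NL)^{o(\log n)}$ and space $L^{O(1)}$, then every language accepted by a nondeterministic Turing machine in polynomial time and linear space can be decided in time $2^{o(\mu\log\mu)}$ and polynomial space, where μ is the input length.*

*(c) If it uses time $(NL)^{O(1)}$ and space $N^{1-\delta}L^{O(1)}$ for a fixed δ in (0, 1), then there is δ′ > 0 such that reachability in the graph of any circuit Γ, with no horizon, can be decided in time $(2^\ell|\Gamma|)^{O(1)}$ and space $2^{(1-\delta')\ell}|\Gamma|^{O(1)}$.*

**Proof.** We decide a search instance by running the algorithm on the network of Theorem 3 and watching its output for the point $y^*$ at t. Here n and L are polynomial in |Γ| + T, and $N\le n(2W+2)$.

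(a) A state records one position in each string and the number of letters taken. A step reads the next letter of the first string, and the free bit decides whether to take it. Taking it advances every other position past the next occurrence of that letter. If some string has no such occurrence, we enter a dead state. We enter the goal when the required length is reached.

We have T ≤ μ, $|\Gamma|=\mu^{O(1)}$ and $W=\mu^{O(k)}$. The resulting algorithm uses time $\mu^{O(k)}$ and space $\mu^{O(1)}$.

(b) Take the configurations of the machine as states, with at most two choices per step. Then |Γ| and T are polynomial in μ, and $W=2^{O(\mu)}$.

(c) For some constant a ≥ 1, we can test whether the distance between two states is at most T′, for any T′ ≤ T, in space $2^{(1-\delta)\ell}(|\Gamma|T)^a$. Each test takes time $(2^\ell|\Gamma|T)^{O(1)}$. We apply the level-skipping argument of Barnes et al. (1998).

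Fix i in {1, …, T}. Let D consist of the start and the states at distance i from it. Repeatedly add to D all states whose distance from the current set D is exactly T. These are the states at distances i + T, i + 2T, … from the start. When no state is added, every reachable state is within distance T of D, and the goal can be tested.

For some i, the set D never has more than $2^\ell/T+1$ states. We try each i and abandon it if this size is exceeded. Taking $T=\lceil2^{\delta\ell/(a+1)}\rceil$ gives the claim with δ′ = δ/(a + 1). □

In (b), Savitch's recursion gives time $2^{O(\mu\log\mu)}$. In (c), the algorithm of Barnes et al. gives space $2^{\ell-\Theta(\sqrt\ell)}|\Gamma|^{O(1)}$. We know of no algorithm that achieves the conclusion of (b) or of (c).

## 6. Conclusions

The biobjective Dijkstra algorithm showed that few temporary labels are needed. We have shown that the permanent labels can be dispensed with as well, at a price in time. For non-negative integer costs and any fixed number of objectives, polynomial space suffices in output-quasi-polynomial time. For two objectives, dividing the label memory by q multiplies the time by at most $q^{O(\log n)}$, up to factors polynomial in the input length. These are worst-case bounds, and we make no claim about practical performance.

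Theorem 3 gives a precise, conditional sense in which the space of the biobjective Dijkstra algorithm is nearly minimal. Output-polynomial time is possible with space exponent $1-\Omega(1/\log n)$. A fixed exponent below 1 would give a polynomial saving of memory for reachability in every circuit-defined graph of out-degree two.

Two questions remain open. The first is whether Theorem 2 extends to three or more objectives. The second is whether the factor d in the exponent of Theorem 1 can be removed.

## References

Barnes, G., Buss, J. F., Ruzzo, W. L., & Schieber, B. (1998). A sublinear space, polynomial time algorithm for directed s-t connectivity. *SIAM Journal on Computing, 27*(5), 1273–1282.

Bökler, F., Ehrgott, M., Morris, C., & Mutzel, P. (2017). Output-sensitive complexity of multiobjective combinatorial optimization. *Journal of Multi-Criteria Decision Analysis, 24*, 25–36.

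Duque, D., Lozano, L., & Medaglia, A. L. (2015). An exact method for the biobjective shortest path problem for large-scale road networks. *European Journal of Operational Research, 242*(3), 788–797.

Edmonds, J., Poon, C. K., & Achlioptas, D. (1999). Tight lower bounds for st-connectivity on the NNJAG model. *SIAM Journal on Computing, 28*(6), 2257–2284.

Gabow, H. N. (1985). Scaling algorithms for network problems. *Journal of Computer and System Sciences, 31*(2), 148–168.

Hansen, P. (1980). Bicriterion path problems. In *Multiple criteria decision making: Theory and application* (pp. 109–127). Berlin: Springer.

Harikumar, S., & Kumar, S. (1996). Iterative deepening multiobjective A\*. *Information Processing Letters, 58*(1), 11–15.

Karloff, H. J., & Ruzzo, W. L. (1989). The iterated mod problem. *Information and Computation, 80*(3), 193–204.

Lokshtanov, D., & Nederlof, J. (2010). Saving space by algebraization. In *Proceedings of the 42nd ACM Symposium on Theory of Computing* (pp. 321–330).

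Maristany de las Casas, P., Kraus, L., Sedeño-Noda, A., & Borndörfer, R. (2021). Targeted multiobjective Dijkstra algorithm. arXiv:2110.10978.

Maristany de las Casas, P., Sedeño-Noda, A., & Borndörfer, R. (2021). An improved multiobjective shortest path algorithm. *Computers and Operations Research, 135*, 105424.

Martins, E. Q. V. (1984). On a multicriteria shortest path problem. *European Journal of Operational Research, 16*, 236–245.

McMillan, K. L. (2003). Interpolation and SAT-based model checking. In *Computer Aided Verification* (pp. 1–13). Berlin: Springer.

Pilipczuk, M., & Wrochna, M. (2018). On space efficiency of algorithms working on structural decompositions of graphs. *ACM Transactions on Computation Theory, 9*(4), Article 18.

Savitch, W. J. (1970). Relationships between nondeterministic and deterministic tape complexities. *Journal of Computer and System Sciences, 4*(2), 177–192.

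Sedeño-Noda, A., & Colebrook, M. (2019). A biobjective Dijkstra algorithm. *European Journal of Operational Research, 276*, 106–118.
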